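# Aging Predicates for Infinite Graph Streams: A Space Dichotomy for Connected Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Berry, Phillips and Porter maintain the connected components of an unending edge stream in which an analyst deletes edges in bulk by issuing *aging predicates*. Their system stores every active edge, since any edge might be needed after the next deletion. We determine when this is necessary.

Fix a class of predicates on edge attributes and a limit, possibly infinite, on the number of aging events an edge may survive. Let $r$ be the *star number*: the largest size of a set of attributes any one of which can be made its sole survivor. If $r$ is finite, a deterministic algorithm answers all connectivity queries exactly, on streams of any length, while retaining $n^{1+o(1)}$ edges. Here $n$ is the number of active vertices. If $r$ is infinite and attributes may be paired freely with endpoints, every algorithm needs $\Omega(n^2)$ bits, even with randomization.

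The upper bound rests on an extremal theorem. For any family of predicates with star number $r$, every graph has a subgraph with $n\,2^{O(\sqrt{r\log n\log\log n})}$ edges that preserves its components under every predicate in the family. A bound linear in $n$ is false even for constant $r$. Our results concern storage. We do not claim constant processing time per edge.

## 1 Introduction

A system with finite memory that watches an infinite graph stream must eventually forget edges. In the X-Stream model of Berry, Phillips and Porter [1], the analyst chooses what to forget by supplying a predicate. The predicate is not known when the edges arrive, so an edge that closes a cycle today may be a bridge tomorrow. X-Stream therefore retains all non-tree edges, and its storage grows with the number of active edges.

For some predicates much less is enough. If edges expire only by timestamp, one spanning forest suffices [2]. Sparse subgraphs also suffice if a bounded number of edges [5] or color classes [6] are to be deleted. Each of these results uses the particular structure of its deletions. The designer of a monitoring system faces the general question: *which languages of aging predicates let the system discard most of the graph?*

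We answer this for every language of predicates on edge attributes. There is one obvious obstruction. If the analyst can single out any one of $r$ attributes, then $r$ parallel edges with those attributes must all be kept. We prove that whenever this two-vertex obstruction is bounded, almost-linear storage suffices for all graphs.

**Contributions.** Let $r$ be the star number of the family of possible survivor sets (Section 2).

- For any family with finite $r$, every $n$-vertex multigraph has a connectivity certificate with $n\,2^{O(\sqrt{r\log n\log\log n})}$ edges (Theorem 1). We know of no earlier subquadratic bound in this generality.
- Each fixed aging policy either admits exact connectivity with $n^{1+o(1)}$ stored edges, or requires $\Omega(n^2)$ bits when attributes are assigned freely. No intermediate exponent occurs (Theorem 4).
- If edges may survive arbitrarily many aging events, $r(n-1)$ edges suffice (Theorem 3). This simple bound fails in general.
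  - A family with constant $r$ can require $\Omega(n\log n/\log\log n)$ edges (Theorem 5).
  - A family with $r=O(\log n)$ can require all $\binom n2$ edges (Theorem 6). Our upper bound is almost linear for all $r=o(\log n/\log\log n)$.
- For fixed $r$, there are spanners and spectral sparsifiers that work for all predicates at once. Their size is almost linear in $n$, with additional factors for the sparsifiers depending on accuracy and the logarithm of the input size (Theorems 7 and 8).

## 2 Preliminaries

Graphs may have parallel edges but no loops. Logarithms are base 2.

### 2.1 Modeling aging through time

Each edge carries an *attribute* from a set $\mathcal X$, such as a tuple of timestamp, port and value. A *predicate* is a subset of $\mathcal X$, namely the attributes that survive it. For an edge set $E$, we write $E\cap f$ for the edges whose attributes lie in $f$.

**Definition 1.** An *aging policy* consists of a class $\mathcal P$ of predicates and a *retention limit* $q\in\{1,2,\dots,\infty\}$. A stream element is an edge, a query Connected$(u,v)$, or a command Age$(f)$ with $f\in\mathcal P$. An edge is *active* from its arrival until it fails an aging predicate or meets its $(q+1)$st aging event.

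A query asks whether a path of active edges joins $u$ and $v$. As in [1], a query may follow every stream element. We measure the storage retained between stream elements.

Let $\mathcal P^{(i)}$ consist of all finite intersections of at most $i$ members of $\mathcal P$, including the empty intersection $\mathcal X$. The *survivor family* of the policy is $\mathcal F=\mathcal P^{(q)}$.

### 2.2 The star number

**Definition 2.** A *star* of size $t$ in a set family consists of members $f_1,\dots,f_t$ and elements $a_1,\dots,a_t$ such that $a_j\in f_i$ exactly when $i=j$. The *star number* is the supremum of the sizes of stars.

Here are three examples.

- Timestamp thresholds are nested, so $r=1$ for every $q$.
- Suppose the analyst chooses $\tau$ and $\nu$ and keeps the edges with time at least $\tau$ *or* value at least $\nu$. For $q=1$ we have $r=2$, since each clause accounts for at most one member of a star. For $q\ge2$ we have $r=\infty$, since two such predicates can isolate any one of $(1,-1),\dots,(t,-t)$.
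- Suppose attributes lie in $\mathbb R^k$ and an event deletes the zeros of a polynomial of degree at most $g$. The members of a star give linearly independent polynomials of degree at most $qg$. Hence $r\le\binom{k+qg}{k}$ for finite $q$.

The following fact appears in Brakensiek and Guruswami [10, Lemma 3.3].

**Lemma 1.** Let a family have star number at most $r$, and let $B$ be a finite set. The sets $f\cap B$ of size at most $t$, taken over all members $f$, together cover at most $rt$ elements.

*Proof.* Take a minimal collection of these sets with the same union. Each has an element that lies in none of the others. They therefore form a star, so there are at most $r$ of them. ∎

### 2.3 Certificates

**Definition 3.** A subgraph $H\subseteq G$ is an *$\mathcal F$-certificate* of $G$ if $H\cap f$ and $G\cap f$ have the same components for every $f\in\mathcal F$. An edge $e$ is *redundant* in $H$ if its endpoints are connected in $(H\setminus e)\cap f$ for every $f\in\mathcal F$ that keeps $e$. A graph with no redundant edge is *irredundant*.

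**Observation 1.** Removing redundant edges one at a time produces an irredundant certificate. Subgraphs of an irredundant graph are irredundant. An irredundant graph is its own only certificate.

## 3 The size of a certificate

We bound irredundant graphs through a slightly more general notion.

**Definition 4.** Let $T\ge1$. A *$T$-witnessed graph* is a graph $(V,E)$ with a *witness* $F_e\subseteq E$ for each edge $e$. We require that $e\in F_e$ and that no path of length at most $T$ in $F_e\setminus e$ joins the endpoints of $e$. The star number of the witnessed graph is that of $\{F_e:e\in E\}$.

An irredundant graph is $T$-witnessed for every $T$, with star number at most that of $\mathcal F$. Any edge set $Y$ in a $T$-witnessed graph is $T$-witnessed by the sets $F_e\cap Y$ for $e\in Y$. Parallel edges form a star, so star number $r$ allows at most $r$ edges between two vertices.

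The proof is by induction on the star number. In a graph that is too dense, the induction supplies many edges whose witnesses contain nearly all of an expanding core. Lemma 1 shows that, for one of these edges, both endpoints reach a large part of the core inside the witness. Expansion then joins the endpoints, which is a contradiction.

### 3.1 A densest counterexample

Fix integers $N\ge2$ and $r\ge1$, and a real $\alpha\in(0,1]$. Set

$$L=\lceil\log N\rceil,\qquad K=\frac{2^{16}rL}{\alpha^2},\qquad \beta=K^{-1/\alpha},\qquad \phi=\frac\alpha6,$$

$$R=\lfloor48\alpha^{-2}\ln K\rfloor+1,\qquad T=2(L+R).$$

Note that $\beta\le1/K\le\phi^2/(8r)$.

For $0\le j\le r$, let $c_j$ be the maximum of $|E|/|V|^{1+\alpha}$ over all $T$-witnessed graphs with $1\le|V|\le N$ and star number at most $j$. The bound on parallel edges shows that this maximum exists, and $c_0=0$. We will prove that

$$c_j\le K^{3j/\alpha}.\tag{1}$$

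Suppose that (1) first fails at $j$. Let $(V,E)$ attain $c=c_j$, with $n$ vertices and $m$ edges. Put $d=m/n=cn^\alpha$. Then

$$d\ge c\ge K\qquad\text{and}\qquad c_{j-1}\le\beta^3c.\tag{2}$$

By maximality of $c$,

$$\text{every }U\subseteq V\text{ spans at most }c|U|^{1+\alpha}\le d|U|\text{ edges.}\tag{3}$$

Lemmas 2–5 concern this graph.

**Lemma 2.** If $|U|\le2n/3$, then at least $2\phi d|U|$ edges leave $U$.

*Proof.* Let $x=|U|/n$. By (3), the number of edges leaving $U$ is at least

$$m\bigl(1-x^{1+\alpha}-(1-x)^{1+\alpha}\bigr)\ge mx(1-x^\alpha)\ge d|U|\bigl(1-(2/3)^\alpha\bigr).$$

Concavity in $\alpha$ gives $1-(2/3)^\alpha\ge\alpha/3=2\phi$. ∎

### 3.2 Witnesses that miss few edges

**Lemma 3.** Every nonempty $E'\subseteq E$ contains an edge $e$ with $|E'\setminus F_e|\le\phi\beta m/2$.

*Proof.* Choose $e\in E'$ to maximize $|F_e\cap E'|$. Put $I=F_e\cap E'$ and $Y=E'\setminus I$. For each $y\in Y$, maximality gives

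$$|F_y\cap Y|\le|I\setminus F_y|.\tag{4}$$

We sum both sides over $y\in Y$.

Since $y\in F_y$, Lemma 1 shows that at most $rs$ edges $y\in Y$ have $|F_y\cap Y|\le s$. Thus the $i$th smallest left side is at least $i/r$. The left sides sum to at least $|Y|^2/(2r)$.

The right sides sum to $\sum_{x\in I}|Y_x|$, where $Y_x=\{y\in Y:x\notin F_y\}$. The witnessed graph on $Y_x$ has star number at most $j-1$. Indeed, any star in it extends to a larger star in $E$ by adding the set $F_e$ and the element $x$. This is because $F_e$ contains $x$ and avoids $Y_x$, while every $F_y$ with $y\in Y_x$ avoids $x$. By (2),

$$|Y_x|\le c_{j-1}n^{1+\alpha}\le\beta^3m.$$

Hence (4) yields $|Y|^2\le2r\beta^3m^2\le(\phi\beta m/2)^2$. ∎

Starting from $E$, repeatedly remove an edge supplied by Lemma 3 until $\lfloor\phi m/6\rfloor$ edges have been removed. Let $B$ be the removed edges and $A$ the remaining ones. By (2), $\phi m/6\ge1$. Therefore

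$$\frac{\phi m}{12}\le|B|\le\frac{\phi m}6,\qquad |A\setminus F_e|\le\frac{\phi\beta m}2\quad\text{for all }e\in B.\tag{5}$$

### 3.3 The core

**Lemma 4.** There is a set $Z\subseteq V$ with the following properties.

1. For every $Y\subseteq Z$ with $|Y|\le n/2$, at least $\phi d|Y|$ edges of $A$ join $Y$ to $Z\setminus Y$.
2. The set $B_0$ of edges of $B$ with an endpoint in $Z$ has size at least $\phi^2m/24$.

*Proof.* Let $Q$ be a maximal set of at most $2n/3$ vertices that is left by at most $\phi d|Q|$ edges of $A$. The empty set satisfies these conditions, so $Q$ exists. Put $Z=V\setminus Q$.

By Lemma 2, at least $\phi d|Q|$ edges of $B$ leave $Q$. Thus $\phi d|Q|\le|B_0|\le\phi m/6$, and $|Q|\le n/6$.

For a nonempty $Y$ as in part 1, we have $|Q\cup Y|\le2n/3$. By maximality, more than $\phi d(|Q|+|Y|)$ edges of $A$ leave $Q\cup Y$. At most $\phi d|Q|$ of them start in $Q$. This proves part 1.

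By (3), $|B\setminus B_0|\le d|Q|\le|B_0|/\phi$. Hence $|B_0|\ge\phi|B|/2\ge\phi^2m/24$. ∎

### 3.4 Reaching the core

**Lemma 5.** There is an edge $e\in B$ such that each of its endpoints is within distance $L$, in $F_e\setminus e$, of at least $\beta n$ vertices of $Z$.

*Proof.* Put $t=32d/K$, so that $t\ge32$. We define $B_0\supseteq B_1\supseteq\dots\supseteq B_L$. To obtain $B_{i+1}$, apply Lemma 1 with this $t$ to the edges of $B_i$ at each vertex, and remove all covered edges. This ensures the following property.

> (∗) A witness containing an edge of $B_{i+1}$ at a vertex $w$ contains more than $t$ edges of $B_i$ at $w$.

The $L$ rounds remove at most $Lrtn=\alpha^2m/2048$ edges, whereas $|B_0|\ge\alpha^2m/864$. We may therefore choose $e\in B_L$.

Let $u$ be either endpoint of $e$, and put $U_0=\{u\}$. For $0\le i<L$, let $U_{i+1}$ consist of $U_i$ and its neighbors along edges of $(F_e\setminus e)\cap B_{L-i-1}$. By induction, every vertex of $U_i$ is incident to an edge of $F_e\cap B_{L-i}$. By (∗), it is incident to at least $t-1\ge t/2$ edges of $(F_e\setminus e)\cap B_{L-i-1}$. Thus $U_{i+1}$ spans at least $t|U_i|/4$ edges of $B_0$.

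Since $2^L\ge n$, some $i<L$ has $|U_{i+1}|\le2|U_i|$. The set $U=U_{i+1}$ then spans at least $t|U|/8$ edges of $B_0$. Each has an endpoint in $U\cap Z$, so $a=|U\cap Z|$ is positive.

Divide $U\setminus Z$ into at most $|U|/a$ parts of size at most $a$, using one empty part if $U\subseteq Z$. Each of these edges lies within the union of $U\cap Z$ and a single part. By (3),

$$\frac{t|U|}8\le\frac{|U|}a\,c\,(2a)^{1+\alpha}\le4c|U|a^\alpha.$$

So $a^\alpha\ge t/(32c)=n^\alpha/K$, which means $a\ge\beta n$. ∎

### 3.5 Closing a cycle

For $n\ge4$, define

$$M(n,r)=n\,2^{60\sqrt{r\log n\log\log n}}.$$

For smaller $n$, put $M(n,r)=M(4,r)$.

**Theorem 1.** For $N\ge4$, a $(1400\log N)$-witnessed graph with $N$ vertices and star number at most $r$ has at most $M(N,r)$ edges. Consequently, if $\mathcal F$ has star number at most $r$, every irredundant $N$-vertex graph has at most $M(N,r)$ edges, and every $N$-vertex graph has an $\mathcal F$-certificate of at most that size.

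*Proof.* We first finish the proof of (1). Take $e$ from Lemma 5. Let $G'$ be the graph on $Z$ formed by the edges of $A\cap F_e$ with both endpoints in $Z$. It does not contain $e$.

Fix an endpoint of $e$, and let $Y_0\subseteq Z$ be its set of at least $\beta n$ vertices from Lemma 5. Let $Y_i$ be the vertices within distance $i$ of $Y_0$ in $G'$. Let $s_i$ count the edges of $G'$ inside $Y_i$.

If $|Y_i|\le n/2$, Lemma 4 and (5) show that the number of edges of $G'$ leaving $Y_i$ is at least

$$\phi d|Y_i|-\phi\beta m/2\ge\phi d|Y_i|/2.$$

These edges lie inside $Y_{i+1}$, and $s_i\le d|Y_i|$ by (3). Hence $s_{i+1}\ge(1+\phi/2)s_i$. The case $i=0$ also gives $s_1\ge\phi\beta m/2\ge\beta^2m$. If $|Y_R|\le n/2$, we would obtain

$$s_{R+1}\ge\beta^2m\,(1+\phi/2)^R\ge\beta^2m\exp(\alpha R/24)>m.$$

Thus $|Y_R|>n/2$.

This holds for both endpoints, so the two sets $Y_R$ intersect. The endpoints are then within distance $2(L+R)=T$ in $F_e\setminus e$. This contradicts Definition 4 and proves (1).

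Now write $\ell=\log N$. Suppose first that $r\log\ell\le\ell$, and take $\alpha=\sqrt{r\log\ell/\ell}$. Then $K\le2^{17}\ell^2$, so $\log K\le19\log\ell$ and $T\le1400\ell$. By (1), the number of edges is at most

$$N^{1+\alpha}K^{3r/\alpha}\le N\,2^{58\sqrt{r\ell\log\ell}}.$$

If instead $r\log\ell>\ell$, the bound on parallel edges gives at most $rN^2\le M(N,r)$ edges. The statement about certificates follows from Observation 1. ∎

## 4 Normal mode and aging mode

We now process a stream under a policy $(\mathcal P,q)$ whose survivor family $\mathcal F$ has finite star number $r$.

For finite $q$, let $E_i$ be the active edges that have survived exactly $i$ aging events, where $0\le i\le q$. For $q=\infty$, let $E_0$ contain all active edges. The algorithm stores a subset $H_i$ of each $E_i$.

- **Edge arrival.** Add the edge to $H_0$. While $H_0$ has an edge that is redundant for $\mathcal F$, remove one.
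- **Query.** Answer using the graph $\bigcup_iH_i$.
- **Age$(f)$ with $q$ finite.** Simultaneously replace $H_{i+1}$ by $H_i\cap f$ for $0\le i<q$. Then empty $H_0$.
- **Age$(f)$ with $q=\infty$.** Replace $H_0$ by $H_0\cap f$.

**Invariant 1.** Each $H_i$ is a $\mathcal P^{(q-i)}$-certificate of $E_i$ and is irredundant for $\mathcal F$.

**Theorem 2.** The algorithm answers every query correctly. When the active graph has $n$ vertices, it stores at most $(q+1)M(n,r)$ edges for finite $q$, and at most $M(n,r)$ edges for $q=\infty$.

*Proof.* Adding the same edge to a graph and to its certificate preserves the certificate property. Removing a redundant edge also preserves it. Thus arrivals maintain Invariant 1.

For Age$(f)$, note that $f\cap g\in\mathcal P^{(q-i)}$ whenever $g\in\mathcal P^{(q-i-1)}$, reading $\infty-1$ as $\infty$. Hence $H_i\cap f$ is a $\mathcal P^{(q-i-1)}$-certificate of $E_i\cap f$. It is irredundant by Observation 1.

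Applying the invariant to the predicate $\mathcal X$ shows that $H_i$ and $E_i$ have the same components. So do their unions over $i$. Theorem 1 bounds each $H_i$. ∎

The algorithm need not know $n$ or $r$. A shattered set gives a star, so the Sauer–Shelah lemma shows that $\mathcal F$ induces at most $(m+1)^r$ subsets of any $m$ edges. If these can be listed in polynomial time, then for fixed $r$ each arrival takes polynomial time. An edge is redundant exactly when it is a bridge in none of them.

Unlimited retention makes $\mathcal F$ closed under intersection. This may increase $r$, but it also gives a simple sharp bound.

**Theorem 3.** If $q=\infty$, every irredundant $n$-vertex graph has at most $r(n-1)$ edges. This is attained when attributes can be assigned freely.

*Proof.* Write $x\succeq e$ if every member of $\mathcal F$ that keeps $e$ also keeps $x$. On a finite edge set, closure under intersection provides a member that keeps exactly $\{x:x\succeq e\}$. An antichain in this preorder therefore gives a star. By Dilworth's theorem, the edges split into at most $r$ chains.

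If a chain contained a cycle, a least edge of that cycle would be redundant. So each chain is a forest. For equality, replace each edge of a path by $r$ parallel edges carrying the attributes of a star. ∎

## 5 Conditions for small space

### 5.1 The dichotomy

Throughout this section, the stream may pair any attribute with any two endpoints.

**Lemma 6.** Suppose a graph $G$ with $m$ edges is irredundant for $\mathcal F$. Any algorithm that answers each query correctly with probability at least $2/3$ needs $\Omega(m)$ bits on some stream whose edges come from $G$.

*Proof.* We reduce from Index. Alice holds an $m$-bit string and sends one message, from which Bob must recover a bit of his choice. Success probability $2/3$ requires $\Omega(m)$ bits [17].

Alice inserts the edges of $G$ selected by her string and sends the algorithm's state. To learn whether $e$ was inserted, Bob chooses $f\in\mathcal F$ for which $e$ is a bridge of $G\cap f$. He issues at most $q$ aging commands whose intersection is $f$. He then queries the endpoints of $e$, which are connected exactly when Alice inserted $e$. ∎

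Combining the two bounds gives the main result.

**Theorem 4.** Fix an aging policy, and let $r$ be the star number of its survivor family.

1. If $r$ is finite, connectivity can be maintained exactly and deterministically on streams of any length with $n^{1+o(1)}$ stored edges, where $n$ is the current number of active vertices.
2. If $r$ is infinite and attributes can be assigned freely, every algorithm with error at most $1/3$ per query needs $\Omega(m)$ bits on simple $n$-vertex graphs with at most $m$ edges. This holds for every $m\le\binom n2$.

*Proof.* Part 1 follows from Theorem 2. For part 2, give the edges of any simple $m$-edge graph the attributes of a star of size $m$. Each edge can be the sole survivor, so the graph is irredundant. Apply Lemma 6. ∎

### 5.2 Limits of the upper bound

Theorem 3 might suggest that a bounded number of forests always suffices. This is false.

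**Theorem 5.** There is a family with star number at most $163$ that has irredundant $n$-vertex graphs with $\Omega(n\log n/\log\log n)$ edges for infinitely many $n$.

*Proof.* For $\Delta\ge3$, there is a $\Delta$-regular graph of girth greater than $6\Delta$ on $\Delta^{O(\Delta)}$ vertices [18]. Take its bipartite double cover, and properly color the edges with $1,\dots,\Delta$. Each edge will be its own attribute.

Orient each edge $e$ arbitrarily, say from $v$ to $u$. Let $S_e$ be the vertices reachable from $u$ by paths whose colors are below that of $e$ and strictly decrease. The girth ensures that $v\notin S_e$. Let predicate $f_e$ delete the set $D_e$ of edges leaving $S_e$ other than $e$. Then $e$ is a bridge under $f_e$, so the graph is irredundant. Its $\Delta n/2$ edges meet the stated bound.

It remains to bound the star number. By the girth condition, $x\in D_e$ exactly when some path begins with the oriented edge $e$, ends with $x$, and has colors that decrease at every step except the last, where they increase.

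Consider a star of size $t\ge4$, so that $x_i\in D_{e_k}$ exactly when $i\ne k$. Some endpoint $z$ of $x_1$ lies in $S_{e_k}$ for at least $(t-1)/2$ indices $k\ne1$. Keep only these indices. Their edges $e_k$ and $x_k$ lie in the ball of radius $2\Delta$ around $z$, which is a tree.

Name each edge in this tree by the color word of the path from $z$ through it. Each $e_k$ has an increasing word. Let $w$ be such a word, let $y$ name any edge, and let $h$ be the length of their longest common prefix. Then $y\in D_w$ exactly when $h<\min(|w|,|y|)$ and

$$w_{h+1},\ y_{h+1},\ \dots,\ y_{|y|}$$

decreases at every step except for a final increase. For fixed $y$, this has two consequences.

- **(a)** When $h<\min(|w|,|y|)$, membership depends only on $h$ and on whether $w_{h+1}<y_{h+1}$. For each $h$, at most one outcome of this comparison gives membership.
- **(b)** At most three values of $h$ give membership. One is $|y|-1$. Any other requires $y_1<\dots<y_h$ and $y_{h+1}>\dots>y_{|y|-1}$, and two such values differ by at most one.

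Form the trie of the words of the kept $e_k$, appending an end marker to each. If $y$ distinguishes two words below a node, then $y$ properly extends the word of that node.

No node has three children labeled by colors. Otherwise, choose one word below each of three such children. Let $y$ be the star element paired with the word below the middle child. It distinguishes that word from both others, so by (a) it follows the middle child. The two outer words then give membership with opposite comparisons, contradicting (a).

No root-to-leaf path has five branching nodes. Otherwise, the element $y$ paired with the leaf extends the fifth of these nodes. Words leaving the path at the first four then give membership for four values of $h$, contradicting (b).

Allowing for end markers, the trie has at most $3^4$ leaves. Hence $t\le163$.

Finally, take disjoint attribute sets for different $\Delta$, and let each predicate keep all attributes of the other graphs. Every star of size at least three belongs to a single graph. This gives one family for all $\Delta$. ∎

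**Theorem 6.** For all large $n$, there is a family with star number $O(\log n)$ for which the complete graph on $n$ vertices is irredundant.

*Proof.* Again let each edge be its own attribute. Independently for each $e=uv$, choose a uniformly random vertex set $S_e$ containing $u$ but not $v$. Let $f_e$ delete all edges leaving $S_e$ except $e$. The graph is irredundant.

A prescribed pattern of cut and uncut edges on a forest with $\rho$ edges occurs for $S_e$ with probability at most $4\cdot2^{-\rho}$. Put $t=\lceil8\log n\rceil$. A star of size $2t$, with predicates $f_{e_i}$ and elements $x_i$, has $t$ indices of one of two kinds.

Suppose that $x_i\ne e_i$ for $t$ indices. Their cut–edge incidence matrix has zeros on the diagonal and ones elsewhere, so its rank over $\mathbb F_2$ is at least $t-1$. The edges $x_i$ therefore contain a forest with $t-1$ edges. The probability that any such configuration exists is at most $n^{4t}2^{t(3-t)}=o(1)$.

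Suppose instead that $x_i=e_i$ for $t$ indices, and that these edges have $p\ge\sqrt{2t}$ endpoints in all. They contain a forest with at least $p/2$ edges, and all $t$ cuts contain this forest. For large $n$, the probability that any such configuration exists is at most

$$n^pp^{2t}\bigl(4\cdot2^{-p/2}\bigr)^t\le n^p2^{-tp/4}\le n^{-p}.$$

The sum over $p$ is $o(1)$. Thus the star number is below $2t$ with high probability. ∎

## 6 Related work

User-defined aging on infinite graph streams comes from [1]. That paper stores the whole active graph and studies per-edge time, bandwidth and query downtime. Sliding-window connectivity is treated in [2, 3], and the expiration model of [4] gives each item its own deadline. In these models the deletion order is known on arrival, which corresponds to $r=1$. Graph sketches [19] support arbitrary deletions, but the stream must name each deleted edge.

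The closest graph results are fault-tolerant certificates and spanners. Certificates with $O(kn)$ edges tolerate $k$ edge failures [5] or $k$ color failures [6]; see [7] for faster color-fault spanner constructions. These families have star number at most $k+1$, and for them the specialized bounds are better than ours. Theorem 1 needs no structure beyond the star number. Bounded-degree faults [8, 9] are defined through the endpoints of edges and have unbounded star number, so neither half of Theorem 4 applies to them.

The star number was introduced in active learning by Hanneke and Yang [11]. We use the version centered at the empty set, also called non-redundancy. Brakensiek and Guruswami [10] prove that non-redundancy determines the sparsifiability of any unweighted set family up to polylogarithmic factors. For our problem, the relevant family consists of the intersections of a predicate with a graph cut. Its non-redundancy is the size of a largest irredundant subgraph, which is the quantity that Theorem 1 bounds.

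Several tools are borrowed. Maximizing $|E|/|V|^{1+\alpha}$ to obtain expansion is standard in extremal graph theory; see Tomon [12]. Lemma 4 is a form of expander pruning [13], and expanders were used for fault-tolerant certificates in [8]. The next section uses the sampling lemma of Gärtner and Welzl [14] and Koutis's construction of sparsifiers from spanners [15].

## 7 Distance and cut queries

Throughout this section, $\mathcal F$ has finite star number $r$, $n\ge4$, and $T=1400\log n$. The first result is for a static graph.

**Theorem 7.** Every unweighted $n$-vertex graph $G$ has a subgraph $H$ with $O(M(n,r)\log(rn))$ edges such that, for every $f\in\mathcal F$, distances in $H\cap f$ are at most $T$ times those in $G\cap f$.

*Proof.* From each class of parallel edges, keep a minimal subset that meets every predicate meeting the class. Minimality gives a star, so at most $rn^2$ edges remain. Distances under each predicate are unchanged.

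Say that an edge set $J$ *covers* $e$ if every $f$ that keeps $e$ leaves a path of length at most $T$ between its endpoints in $J\cap f$. Write $M=M(n,r)$, and let $E'$ be the edges not yet covered. If $|E'|\le4M$, add them all to $H$.

Otherwise, sample $J\subseteq E'$ by taking each edge independently with probability $p=4M/|E'|$. Let $\pi_e$ be the probability that $J\setminus e$ fails to cover $e$. This event is independent of whether $e\in J$. The sampled edges for which it occurs form a $T$-witnessed graph. Theorem 1 therefore gives $p\sum_{e\in E'}\pi_e\le M$.

Thus $J$ has expected size $4M$ and leaves at most $|E'|/4$ edges uncovered in expectation. Averaging the two normalized quantities shows that some $J$ has size at most $8M$ and leaves at most $|E'|/2$ edges uncovered. Add it to $H$ and repeat. There are $O(\log(rn))$ rounds. ∎

Write $\Lambda(G)$ for the Laplacian of $G$. A reweighted subgraph $H$ is an *$\varepsilon$-sparsifier for $\mathcal F$* if

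$$\exp(-\varepsilon)\,\Lambda(G\cap f)\preceq\Lambda(H\cap f)\preceq\exp(\varepsilon)\,\Lambda(G\cap f)\qquad\text{for all }f\in\mathcal F.$$

In particular, it approximates every cut under every predicate.

**Theorem 8.** Fix $r$, and let $0<\varepsilon\le1$ and $W\ge2$. Every unweighted graph with $n$ vertices and at most $W$ edges has an $\varepsilon$-sparsifier for $\mathcal F$ with $n^{1+o(1)}\varepsilon^{-2}\log^{O(1)}W$ edges. For a fixed aging policy with finite star number, storage of this form suffices to maintain an $\exp(\pm\varepsilon)$ approximation to the active Laplacian. This assumes that at most $n$ vertices are active at once, and that at most $W$ edges arrive between aging events, or in total if $q=\infty$.

*Proof.* We use the following form of spectral sampling [16]. Suppose that some edges of an unweighted graph, each with effective resistance at most $\rho$, are independently discarded or doubled in weight with equal probability. For $0<\eta\le1$, the Laplacian stays within a factor $\exp(\pm\eta)$ except with probability $2n\exp(-\Omega(\eta^2/\rho))$.

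Set aside $b$ successive subgraphs from Theorem 7, each taken from the edges not yet set aside. If a leftover edge survives $f$, then $G\cap f$ has $b$ edge-disjoint paths of length at most $T$ between its endpoints. Its effective resistance in $G\cap f$ is therefore at most $T/b$.

Discard or double each leftover edge. There are at most $(W+1)^r$ graphs $G\cap f$. With $b=O(rT\eta^{-2}\log(nW))$, all of them are approximated with probability greater than $1/2$. Some successful outcome therefore retains at most half of the leftover edges. Repeat on the retained leftover edges, which have equal weight. Taking $\eta=\varepsilon/(1+\log W)$ proves the first claim.

For streams, use the standard merge-and-reduce scheme on each set $E_i$ of Section 4 as its edges arrive. Whenever two summaries represent equally many arrivals, replace them by a sparsifier of their union with error $\varepsilon/\lceil\log W\rceil$. Errors add over at most $\lceil\log W\rceil$ levels.

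All weights are powers of two. They are at most $3W$, because $\mathcal X\in\mathcal F$ and the total weight is half the trace of the Laplacian. We can thus sparsify the $O(\log W)$ weight classes separately. At an aging event, filter every summary by the predicate and discard those beyond the retention limit. The argument of Theorem 2 shows that the approximation persists. ∎

## 8 Conclusion and future work

For predicates on freely assigned edge attributes, the star number decides whether an infinite graph stream can be summarized. If it is finite, almost-linear storage supports exact connectivity forever. If it is infinite, the number of bits must be at least proportional to the number of edges in the worst case.

Two questions remain. For a sufficiently large fixed star number, the worst-case certificate size lies between $\Omega(n\log n/\log\log n)$ and $n\,2^{O(\sqrt{\log n\log\log n})}$. We do not know whether a polylogarithmic overhead always suffices. Also, our redundancy test is far too slow for the constant-time ticks of X-Stream. It would be useful to know which policies achieve both almost-linear storage and that processing rate.
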